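# Targeted Maximum Likelihood for Linear Parameters in Convex Models: A Short Proof of Local Efficiency under a Donsker Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a targeted maximum likelihood estimator (MLE) of a linear, pathwise differentiable parameter in a convex model. Assume that it solves the efficient influence curve equation up to $o_P(n^{-1/2})$ and that the ratio of the true to the fitted density is bounded. Theorem 1 of van der Laan and Rubin (2006) states that the estimator is root-$n$ consistent if the fitted influence curve stays in a Donsker class. It is asymptotically linear if that curve also converges in $L^2$, and efficient if the limit is the true efficient influence curve. We prove this theorem from the definitions. The usual argument rests on the characterization of tightness in spaces of bounded functions and on the path continuity of tight Gaussian processes. We replace both by one paragraph that uses only the portmanteau inequality and Chebyshev's inequality. We also shorten the proof of the bias reduction theorem of the same article, under its remainder conditions.

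## 1 Introduction

Let $O_1,\ldots,O_n$ be an i.i.d. sample from $P_0$, whose density $p_0$ with respect to a measure $\mu$ belongs to a model $\mathcal M$. Write $P_n$ for the empirical distribution, $Pf=\int f\,dP$, and $G_n=\sqrt n(P_n-P_0)$. Let $\Psi:\mathcal M\to\mathbb R^d$ be a parameter with efficient influence curve $D(p)$, and let $\psi_0=\Psi(p_0)$. The targeted MLE of van der Laan and Rubin (2006), cited below as LR, repeatedly updates a density estimator by maximizing the likelihood along a submodel whose scores span $D$. It ends at a density $p_n$ and reports $\Psi(p_n)$.

The main efficiency result of LR, their Theorem 1, concerns convex $\mathcal M$ and linear $\Psi$. Its proof is brief because it cites two things. One is an identity that turns the estimation error into $G_nD(p_n)/\sqrt n$ plus the residual of the estimating equation. The other is the theory needed to evaluate $G_n$ at the data dependent function $D(p_n)$. The identity takes a few lines, so nearly all the work of a complete proof lies in the second citation.

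In this article we do that work directly. If a Donsker class indexes $G_n$, then with high probability $G_n$ lies in one of finitely many small balls, each of which it visits with probability bounded away from zero. For a given pair of functions, Chebyshev's inequality shows that each ball contains one realization of $G_n$ with a small increment. Since the ball is small, all of its points then have a small increment. The balls do not depend on the pair, so the pair may be chosen after seeing the data.

### 1.1 Organization of article.

Section 2 fixes the definitions. Section 3 contains the whole proof of Theorem 1, followed by two examples that clarify its statement. Section 4, which is independent of Section 3, treats Theorem 2 of LR. Section 5 compares the proof with the standard one.

### 1.2 Some relevant literature overview.

The identity for linear parameters in convex models, and the strategy of combining it with a Donsker condition, are due to van der Laan (1995, 1998). Our Lemma 1 is that identity with its known proof, which also appears in Section 9.3 of LR.

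The shortest complete treatment of the empirical process term that we know is Lemma 19.24 of van der Vaart (1998), together with his Theorem 18.14 and Lemma 18.15, on which it depends. A parallel development is in Sections 1.5 and 2.1.2 of van der Vaart and Wellner (1996). Recent analyses of targeted MLEs still invoke Lemma 19.24, for example Andrews et al. (2026). Sample splitting avoids it, as in Klaassen (1987) and Liu et al. (2026), but changes the estimator.

The statement of our Lemma 2 is a reformulation of the known boundedness and asymptotic equicontinuity of the empirical process on a Donsker class. Our contribution is its proof, which has two antecedents. Covering a compact set by balls and applying the portmanteau theorem is a standard device; see the proof of Theorem 2.3 in van der Vaart and Wellner (2007). Looking for a regular point in each ball of positive probability echoes the theorem that the support of a centered Gaussian measure is the closure of its reproducing kernel Hilbert space (Kallianpur, 1971; van der Vaart and van Zanten, 2008, Lemma 5.1). We do not use that theorem. We have not found the argument below in print, although something this elementary may be folklore.

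## 2 The targeted maximum likelihood estimator.

Pathwise differentiability of $\Psi$ at $p$ means that
$$
\frac{d}{d\delta}\Psi(p_\delta)\Big|_{\delta=0}=P\{S^*(p)s\}\tag{1}
$$
for every submodel $p_\delta$ through $p$ in a given class. Here $s$ is the score of the submodel, and the canonical gradient $S^*(p)$ has mean zero and finite variance under $P$. As in LR, $D(p)$ is a function equal to $S^*(p)$ $P_0$-almost everywhere.

LR take the class of submodels to be sufficiently rich. What their proof and ours need is that it contain the segments $(1+\delta s)p$, $0\le\delta\le1$, that lie in $\mathcal M$ and have bounded $s$. On these, (1) is a right derivative. Example 2 shows that the theorem is false without this convention. Linearity of $\Psi$ means that it preserves convex combinations.

Given $p_n^k\in\mathcal M$, the targeted MLE algorithm chooses a submodel through $p_n^k$ whose scores span the components of $D(p_n^k)$, and takes $p_n^{k+1}$ to be the MLE in that submodel. Let $p_n=p_n^{K(n)}$ be the last iterate, and put
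$$
R_n=P_nD(p_n).
$$
Theorem 1 of LR assumes that the algorithm is run until $R_n=o_P(n^{-1/2})$, and so do we. Following LR, we call an estimator asymptotically efficient if it is asymptotically linear with influence curve equal to the efficient influence curve at $p_0$.

Write $\|f\|=(P_0f^2)^{1/2}$. A class $\mathcal F\subset L^2(P_0)$ is *$P_0$-Donsker* if $G_n$ converges weakly to a tight Borel random element $G$ in $\ell^\infty(\mathcal F)$, the space of bounded functions on $\mathcal F$ with the supremum norm. This is the definition in van der Vaart and Wellner (1996), to which LR refer. Where measurability is in doubt, upper bounds on probabilities refer to outer probability, and lower bounds to inner probability $\Pr_*$.

We use two standard facts. The first is the open set form of the definition of weak convergence (van der Vaart and Wellner, 1996, Theorem 1.3.4):
$$
\liminf_n\ {\Pr}_*(G_n\in V)\ \ge\ \Pr(G\in V)\quad\text{for every open }V\subset\ell^\infty(\mathcal F).\tag{2}
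$$
The second is Chebyshev's inequality. Since $E(G_nf)^2\le\|f\|^2$ for nonrandom $f\in L^2(P_0)$,
$$
\Pr(|G_nf|>t\|f\|)\le t^{-2}\quad\text{for every }t>0.\tag{3}
$$

## 3 Efficiency of the targeted maximum likelihood estimator.

### 3.1 The identity for linear parameters in convex models.

**Lemma 1** *Let $\mathcal M$ be convex and $\Psi$ linear and pathwise differentiable. If $p\in\mathcal M$ and $p_0\le Cp$ $\mu$-a.e. for some finite $C$, then $\Psi(p_0)-\Psi(p)=P_0D(p)$.*

**Proof.** The segment $p+\delta(p_0-p)$ lies in $\mathcal M$ and equals $(1+\delta s)p$, where $s=p_0/p-1$ is bounded (put $s=0$ where $p=0$). By linearity, the left side of (1) is $\Psi(p_0)-\Psi(p)$. The right side is $\int S^*(p)(p_0-p)\,d\mu=P_0D(p)$. □

### 3.2 A bound on the empirical process that holds for all functions at once.

**Lemma 2** *Let $\mathcal F$ be $P_0$-Donsker and $0<\eta<1$. There are finite constants $M$ and $L>1$ such that, for all large $n$, with probability at least $1-\eta$,*
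$$
|G_nf|\le M\quad\text{and}\quad|G_n(f-g)|\le\eta+L\|f-g\|\qquad\text{for all }f,g\in\mathcal F.\tag{4}
$$

**Proof.** By tightness there are finitely many open balls $B_j\subset\ell^\infty(\mathcal F)$ of radius $\eta/4$ whose union $B$ satisfies $\Pr(G\in B)>1-\eta$. Discard the balls of probability zero, and choose $L>1$ with $L^{-2}<\Pr(G\in B_j)$ for every $j$. By (2), for all large $n$,
$$
{\Pr}_*(G_n\in B)>1-\eta\quad\text{and}\quad{\Pr}_*(G_n\in B_j)>L^{-2}\ \text{ for every }j.
$$
Fix such an $n$ and any $f,g\in\mathcal F$. By (3), the event $|G_n(f-g)|>L\|f-g\|$ has probability at most $L^{-2}$, so it cannot contain the event $G_n\in B_j$. Hence each $B_j$ contains a point $y$ with $|y(f)-y(g)|\le L\|f-g\|$. Every $z\in B_j$ is within $\eta/2$ of $y$ at both $f$ and $g$, so
$$
|z(f)-z(g)|\le\eta+L\|f-g\|.
$$
As $j$, $f$ and $g$ were arbitrary, this holds for all $z\in B$ and all $f,g\in\mathcal F$. Since $B$ is also bounded, (4) holds whenever $G_n\in B$. □

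### 3.3 Local efficiency.

Suppose that Lemma 1 applies to $p=p_n$ and that $R_n=o_P(n^{-1/2})$. Then
$$
\Psi(p_n)-\psi_0=-P_0D(p_n)=(P_n-P_0)D(p_n)-R_n.\tag{5}
$$
It remains to study $G_nf_n$, where $f_n$ is any one of the $d$ components of $D(p_n)$.

*Rate.* Suppose that $f_n$ belongs to a Donsker class $\mathcal F$ with probability tending to one. The first inequality in (4) gives $G_nf_n=O_P(1)$, so (5) is $O_P(n^{-1/2})$.

*Asymptotic linearity.* Suppose also that $\|f_n-h\|\to0$ in probability for a nonrandom function $h$, which need not belong to $\mathcal F$. Fix $0<\eta<1$ and take $L$ from Lemma 2. Choose a nonrandom $g\in\mathcal F$ with $\|g-h\|\le\eta^2/L$. Such a $g$ exists because, for large $n$, $f_n$ has these two properties with positive probability. In particular $h\in L^2(P_0)$.

By (3), $|G_n(g-h)|\le\eta$ except with probability $\eta^2$. Also $L\|f_n-h\|\le\eta$ with probability tending to one. Therefore, by (4), with probability at least $1-\eta-\eta^2-o(1)$,
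$$
|G_n(f_n-h)|\le\eta+L\|f_n-h\|+L\|h-g\|+|G_n(g-h)|\le4\eta.
$$
Since $\eta$ is arbitrary, $G_nf_n=G_nh+o_P(1)$. By (5), the corresponding component of $\Psi(p_n)$ is asymptotically linear with influence curve $h-P_0h$.

*Efficiency.* If $h$ is the corresponding component of $D(p_0)$, then $P_0h=0$ and the influence curve is $h$ itself.

We have proved the following theorem.

**Theorem 1** (LR, Theorem 1) *Let $\mathcal M$ be convex, and let $\Psi:\mathcal M\to\mathbb R^d$ be linear and pathwise differentiable as in Section 2. Assume that $p_n\in\mathcal M$, that $R_n=P_nD(p_n)=o_P(n^{-1/2})$, and that $p_0/p_n$ is bounded on a support of $p_0$, by a constant that may depend on $n$ and on the data. Then:*

1. *$\Psi(p_n)-\psi_0=(P_n-P_0)D(p_n)-R_n$.*
2. *If the components of $D(p_n)$ lie in a fixed $P_0$-Donsker class with probability tending to one, then $\Psi(p_n)-\psi_0=O_P(n^{-1/2})$.*
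3. *If in addition $P_0|D(p_n)-D(p_1)|^2\to0$ in probability for some $p_1\in\mathcal M$, then*
$$
\Psi(p_n)-\psi_0=(P_n-P_0)D(p_1)+o_P(n^{-1/2}),
$$
*so that $\Psi(p_n)$ is asymptotically linear with influence curve $D(p_1)-P_0D(p_1)$.*
4. *If moreover $D(p_1)=D(p_0)$, the efficient influence curve at $p_0$, then $\Psi(p_n)$ is asymptotically efficient.*

No consistency is required of the starting density, and $p_1$ may differ from $p_0$. The statement differs from the printed one only in the sign of $R_n$ in part 1, which does not affect parts 2–4.

**Example 1 (The sign of the residual)** Let $\Psi(p)=P(O\le t)$ in the nonparametric model, so that $D(p)=I(O\le t)-\Psi(p)$. With $F_n$ the empirical distribution function, we have $(P_n-P_0)D(p_n)=F_n(t)-\psi_0$ and $R_n=F_n(t)-\Psi(p_n)$. The estimation error is the difference of these two terms, so the plus sign in LR is a misprint.

**Example 2 (Segments must count as submodels)** Let $\mathcal M$ consist of the Bernoulli($\theta$) densities with $1/2\le\theta<1$, and let $\Psi=\theta$. Every differentiable two-sided path in $\mathcal M$ through $\theta=1/2$ has score zero. If only such paths were admitted, the canonical gradient at $1/2$ would be zero, and the algorithm started there could stay there with $R_n=0$. For true value $3/4$, the other hypotheses of parts 1–3 would hold while their conclusions fail.

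## 4 The bias correction of the first step.

Theorem 2 of LR bounds the bias left after one update when $P_n$ is replaced by $P_0$. We keep their remainder terms. The calculation becomes short if one works with the bias itself and forms the ratio only at the end.

Let $\Psi$ be real valued and pathwise differentiable; convexity and linearity are not assumed here. Let $p$ run through a sequence in $\mathcal M$, and let $p(\epsilon)$ be a smooth submodel through $p$ with score $D(p)$ at $\epsilon=0$. Put
$$
U(\epsilon,p)=P_0\tfrac{d}{d\epsilon}\log p(\epsilon),\qquad\sigma^2=PD(p)^2,\qquad\sigma_0^2=P_0D(p_0)^2>0,
$$
and let $\epsilon_0$ solve $U(\epsilon_0,p)=0$. LR assume that $U(\cdot,p_0)$ has derivative $-\sigma_0^2$ at zero, so their remainders are
$$
\begin{aligned}
R_1&=\Psi(p(\epsilon_0))-\Psi(p)-\sigma^2\epsilon_0,\\
R_2&=\psi_0-\Psi(p)-P_0D(p),\\
R_{31}&=U(\epsilon_0,p_0)-U(0,p_0)+\sigma_0^2\epsilon_0,\\
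R_{32}&=\sigma_0^{-2}\{U(\epsilon_0,p)-U(\epsilon_0,p_0)-U(0,p)+U(0,p_0)\}.
\end{aligned}
$$
Since $U(\epsilon_0,p)=0$ and $U(0,p)=P_0D(p)$, the last two lines give
$$
R_3:=\sigma_0^{-2}R_{31}+R_{32}=\epsilon_0-\sigma_0^{-2}P_0D(p).\tag{6}
$$
Subtracting the second line from the first and using (6),
$$
\Psi(p(\epsilon_0))-\psi_0=(\sigma^2-\sigma_0^2)\epsilon_0+\sigma_0^2R_3+R_1-R_2.\tag{7}
$$

**Theorem 2** (LR, Theorem 2) *Let $\rho=|P_0D(p)|$. If $R_{31}$ and $R_{32}$ are $o(|\epsilon_0|)$ along the sequence, then $\epsilon_0=O(\rho)$. Suppose in addition that, for some $a_1,a_2,a_3>1$,*
$$
R_1=O(\rho^{a_1}),\qquad R_2=O(\rho^{a_2}),\qquad|R_{31}|+|R_{32}|=O(\rho^{a_3}),
$$
*and that $\Psi(p)\neq\psi_0$ and $\rho=O(|\Psi(p)-\psi_0|)$. Then $R_3=O(\rho^{a_3})$ and*
$$
\frac{\Psi(p(\epsilon_0))-\psi_0}{\Psi(p)-\psi_0}=O(|\sigma^2-\sigma_0^2|)+O\Big(\sum_{j=1}^3\rho^{a_j-1}\Big).
$$
*If $\rho$ stays bounded, the last term is $O(\rho^{a-1})$ with $a=\min_ja_j$.*

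**Proof.** By (6), $\epsilon_0=\sigma_0^{-2}P_0D(p)+o(|\epsilon_0|)$, so $\epsilon_0=O(\rho)$. The bound on $R_3$ follows from its definition. Now divide (7) by $\Psi(p)-\psi_0$. □

The form with exponent $a-1$ is the one in LR, who consider $p$ approaching $p_0$ and leave the boundedness of $\rho$ implicit.

## 5 Discussion.

Written out from the definition of a Donsker class, the standard proof of Theorem 1 consists of Lemma 1 and four further steps:

1. Derive from tightness finite partitions of $\mathcal F$ on whose cells $G_n$ oscillates little.
2. Build from these partitions a semimetric that makes $\mathcal F$ totally bounded and the paths of $G$ uniformly continuous.
3. Use the Gaussian law of $G$ to replace that semimetric by the standard deviation semimetric.
4. Prove joint weak convergence of $(G_n,f_n)$ and apply the continuous mapping theorem to the evaluation map.

Lemma 2 and the triangle inequality in Section 3.3 replace all four. We construct no partition of $\mathcal F$ and no auxiliary semimetric, and we never use total boundedness of $\mathcal F$ or path continuity of $G$. The law of $G$ is not even identified, since only its tightness matters. The rate and the asymptotic linearity both come from the one event $G_n\in B$.

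This comparison is between complete proofs. We have not simplified Lemma 1, and a reader who takes asymptotic equicontinuity as part of the definition of a Donsker class has already assumed the content of Lemma 2. As in LR, convergence of the algorithm and the Donsker condition are hypotheses, to be checked in each application.

Finally, convexity and linearity enter only through (5). In a general model, (5) gains the term $\Psi(p_n)-\psi_0+P_0D(p_n)$. If that term is $o_P(n^{-1/2})$, Section 3.3 applies unchanged and gives parts 2–4 of Theorem 1 under the same conditions on $R_n$ and $D(p_n)$. This is the extension described in Section 4.2 of LR.
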